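# Minimax and Polynomial-Time Rates for the Factors in Regression with Matrix Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Leng (2014) bounded the $\ell_1$ errors of the structured Lasso for the sparse row and column coefficients of a bilinear regression. We determine the minimax rates for both losses when the Gaussian design has an unknown, well-conditioned covariance. The row coefficient can be estimated faster than bounds for the whole coefficient matrix suggest, because the column sparsity enters only through a second-order term. That term cannot be removed. We also give a polynomial-time estimator that improves both bounds of Zhao and Leng at their order of sample size. Its second-order term exceeds the minimax one by the square root of the number of active rows. Under the planted clique hypothesis, this loss is unavoidable up to logarithms.

*Key words and phrases:* Debiasing, high-dimensional data, matrix covariates, minimax rates, planted clique, structured Lasso.

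## 1. Introduction

When each covariate is a matrix, its rows and columns usually have different meanings, such as dyes and colors in a sensor array. The analyst may care about a few rows while the response depends on many columns. It is then natural to ask how much the unknown column effects cost in estimating the row effects.

Zhao and Leng (2014) studied the model
$$Y_i=\alpha^TX_i\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $X_i\in R^{p\times q}$, $\mathrm{vec}(X_i)\sim N(0,\Sigma)$ and $\varepsilon_i\sim N(0,\sigma^2)$, all independent. The vectors $\alpha$ and $\beta$ have at most $p_0$ and $q_0$ nonzero entries, and $\|\alpha\|_1=1$. Put
$$s_0=p_0q_0,\quad L=\log(epq),\quad d_1=p_0\log\frac{ep}{p_0},\quad d_2=q_0\log\frac{eq}{q_0},\quad d=d_1+d_2 .$$
Under a restricted eigenvalue (RE) condition, which they verify for $n\gtrsim s_0L$, their Theorem 1 gives
$$\|\hat\alpha-\alpha\|_1\lesssim\frac{\sigma s_0}{\|\beta\|_\infty}\sqrt{\frac Ln},\qquad \|\hat\beta-\beta\|_1\lesssim\sigma s_0\sqrt{\frac Ln}\Big(1+\frac{\|\beta\|_1}{\|\beta\|_\infty}\Big)\tag{1.2}$$
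for the global minimizer of a nonconvex criterion. They asked for a convex formulation and a faster rate.

Later work treats the matrix $\Theta=\alpha\beta^T$ as a whole. Lee, Wu, and Bresler (2018) and Geppert, Krahmer, and Stöger (2018) proved stable recovery for isotropic designs. Yu, Gupta, and Kolar (2020) showed that, under restricted strong convexity, thresholded gradient descent from a good initial value converges up to the statistical error. For (1.1) this error is of order $\sigma\sqrt{d/n}$ in Frobenius norm. Such a bound gives an error of order $\sigma\sqrt{p_0d/n}/\|\beta\|_2$ for $\alpha$, so the column complexity $d_2$ is paid at first order. Separate rates for two factors are known in matrix denoising (Cai and Zhang (2018)) and sparse canonical correlation analysis (Gao, Ma, and Zhou (2017)). In (1.1) the factors are also coupled through the unknown $\Sigma$, and we know of no earlier sharp rate for them.

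The table summarizes our results for $\alpha$, in units of $\sigma/\|\beta\|_2$ and without logarithms. The last column takes $p_0=n^{0.2}$ and $q_0=n^{0.7}$.

| Result | Bound on $\ell_1$ error | Example |
|---|---|---|
| Zhao and Leng (2014), at best | $p_0q_0/\sqrt n$ | $n^{0.4}$ |
| From the Frobenius rate | $p_0/\sqrt n+\sqrt{p_0q_0/n}$ | $n^{-0.05}$ |
| Polynomial time (Theorems 2 and 4) | $p_0/\sqrt n+p_0q_0/n$ | $n^{-0.1}$ |
| Minimax (Theorems 1 and 3) | $p_0/\sqrt n+\sqrt{p_0}\,q_0/n$ | $n^{-0.2}$ |

For $\beta$ we show that the minimax rate is $\sigma\sqrt{s_0d/n}$. Here the upper bound also follows from the Frobenius rate, and the new part is the lower bound.

Our estimators build on the debiasing method of Zhang and Zhang (2014) and Javanmard and Montanari (2014), and on its atomic norm version in Cai, Liang, and Rakhlin (2016). The second-order lower bound adapts the construction of Cai and Guo (2017) for one coefficient of a linear model. Xie and Huang (2026) related the testing of linear functionals under an unknown design to the hardness of sparse canonical correlation analysis. Our reduction exploits a similar hidden correlation, but it starts from planted clique and produces a coefficient matrix of rank exactly one.

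Section 2 defines the estimators, and Section 3 states their properties. Section 4 gives the supporting lemmas, and Section 5 is a discussion. All proofs are in the Appendix.

## 2. Debiased Structured Estimators

Matrix norms are entrywise, so $\|\cdot\|_2$ is the Frobenius norm. The matrix $\Sigma$ acts on matrices through vectorization. Fix $\kappa\ge2$.

**Eigenvalue condition.** For all $A\in R^{p\times q}$,
$$\kappa^{-1}\|A\|_2^2\le\langle A,\Sigma A\rangle\le\kappa\|A\|_2^2.\tag{2.1}$$

**RE condition on $\Sigma$.** The inequalities (2.1) hold whenever $\|A\|_1\le128\sqrt{s_0}\|A\|_2$.

The second condition is weaker and allows a singular $\Sigma$. Neither requires $\Sigma$ to be a Kronecker product or to have a sparse inverse.

The estimators use $p_0,q_0,\sigma$ and $\kappa$, but not $\Sigma$. The constants $C,C_0,C_1$ depend only on $\kappa$. The tuning constant $C_1$ is chosen large first, and then $C_0$ is chosen large. Write
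$$\delta=\sqrt{d/n},\qquad r_*=C_1\sigma\delta,\qquad \mu=C_1\sqrt{L/n},\qquad\lambda=\sigma\mu .$$
Note that $L\le d\le(p_0+q_0)L\le2s_0L$.

Let $\mathcal R$ be the set of matrices of rank at most one with at most $p_0$ nonzero rows and $q_0$ nonzero columns. Let $\mathcal M=\{A\in\mathcal R:\|A\|_2=1\}$. Take $n=2m$, split the sample into halves $I_1$ and $I_2$, and put
$$\ell(B)=\frac1m\sum_{i\in I_1}(Y_i-\langle X_i,B\rangle)^2.$$

The first half gives a pilot $\tilde\Theta\in\mathcal R$ with unit singular vectors $\tilde u$ and $\tilde v$. The second half is used to estimate
$$x=\Theta\tilde v=(\beta^T\tilde v)\alpha,$$
which is exactly proportional to $\alpha$, whatever the error in $\tilde v$. For $a\in R^p$ and weights $w=(w_i)_{i\in I_2}$, define
$$f(a,w)=a^T\tilde\Theta\tilde v+\frac1m\sum_{i\in I_2}w_i(Y_i-\langle X_i,\tilde\Theta\rangle),\qquad E(a,w)=\frac1m\sum_{i\in I_2}w_iX_i-a\tilde v^T .$$
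Then
$$f(a,w)-a^Tx=\langle E(a,w),\Theta-\tilde\Theta\rangle+\frac1m\sum_{i\in I_2}w_i\varepsilon_i .\tag{2.2}$$
Each procedure below produces a $p_0$-sparse $\hat x$ and returns
$$\hat\alpha=\hat x/\|\hat x\|_1,\qquad\hat\beta=\|\hat x\|_1\tilde v.$$
We set $\hat\alpha=e_1$ if $\hat x=0$, and $w=0$ if a program for $w$ is infeasible.

**Procedure A.**

1. Let $\tilde\Theta$ minimize $\ell$ over $\mathcal R$.
2. Let $\mathcal N$ be a $1/2$-net of the $2p_0$-sparse unit vectors in $R^p$, with $|\mathcal N|\le\binom p{p_0}^25^{2p_0}\le e^{6d_1}$. For $a\in\mathcal N$, let $w^a$ minimize $\|w\|_2$ subject to $\max_{A\in\mathcal M}|\langle E(a,w),A\rangle|\le C_1\delta$.
3. Let $\hat x$ minimize $\max_{a\in\mathcal N}|f(a,w^a)-a^Ty|$ over $p_0$-sparse $y$.

Procedure A involves exhaustive search, which the next procedure avoids. Define $\Pi(B)$ by taking a best rank-one approximation of $B$, keeping its $p_0$ rows of largest norm, and then keeping the $q_0$ columns of largest norm.

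**Procedure B.**

1. Let $\hat B$ minimize $\ell(B)+\lambda\|B\|_1$. Set $\Theta_0=\Pi(\hat B)$ and $r_0=24\kappa\lambda\sqrt{s_0}$.
2. While $r_t>r_*$, let $u_t,v_t$ be the unit singular vectors of $\Theta_t$, and let $B_t$ minimize $\ell$ over the convex set
$$\big\{\Theta_t+av_t^T+u_tb^T:\ \|a\|_2,\|b\|_2\le r_t,\ \|a\|_1\le\sqrt{2p_0}\,r_t,\ \|b\|_1\le\sqrt{2q_0}\,r_t\big\}.$$
Set $\Theta_{t+1}=\Pi(B_t)$ and $r_{t+1}=r_t/2$. The last iterate is $\tilde\Theta$.
3. For $j\le p$, let $w^j$ minimize $\|w\|_2$ subject to
$$\max\{\|E\|_\infty,\ \|E\tilde v\|_\infty,\ \|E^T\tilde u\|_\infty\}\le\mu,\qquad E=E(e_j,w).\tag{2.3}$$
Put $z_j=f(e_j,w^j)$.
4. Let $z'$ keep the $p_0$ entries of $z$ of largest magnitude. Set $\hat x=z'$ if $\|z'-\tilde\Theta\tilde v\|_2\le2r_*$, and $\hat x=\tilde\Theta\tilde v$ otherwise.

Procedure B solves $p+O(\log(s_0L))$ convex programs of polynomial size. In statements about running time we allow real arithmetic and Gaussian sampling, and ignore rounding. Step 2 is a constrained form of the tangent space least squares step used for low-rank matrices by Luo et al. (2024). The last two constraints in (2.3) use the matrix structure. They make the bias scale with $p_0+q_0$, although $\Theta-\tilde\Theta$ can have of order $s_0$ nonzero entries.

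## 3. Theoretical Properties of the Estimators

The pairs $\pm(\alpha,\beta)$ give the same model, and fixing the sign by the largest entry of $\beta$ is unstable near ties. We therefore measure errors up to sign. The upper bounds hold with one sign common to both vectors, and the lower bounds hold for the more favorable sign.

### 3.1. Bounds on the convergence rate

The two procedures require, respectively,
$$n\ge C_0d,\qquad\|\Theta\|_2\ge C_0\sigma\sqrt{d/n},\tag{3.1}$$
$$n\ge C_0s_0L,\qquad\|\Theta\|_2\ge C_0\sigma\sqrt{s_0L/n}.\tag{3.2}$$
We begin with the known Frobenius rate, in the form needed for our pilots.

**Lemma 1.** *Assume the RE condition. Then $\|\tilde\Theta-\Theta\|_2\le r_*$ with probability at least $1-e^{-d}/10$ for Procedure A under (3.1), and at least $1-(2pq)^{-1}$ for Procedure B under (3.2).*

**Theorem 1.** *Assume the eigenvalue condition and (3.1). With probability at least $1-e^{-d_1}$, Procedure A satisfies*
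$$\|\hat\alpha-\alpha\|_1\le\frac{C\sigma\sqrt{p_0}}{\|\beta\|_2}\Big(\sqrt{\frac{d_1}n}+\frac{d_2}n\Big),\qquad\|\hat\beta-\beta\|_1\le C\sigma\sqrt{\frac{s_0d}n}.$$

In particular, if $d_2\lesssim\sqrt{nd_1}$, the bound for $\alpha$ does not involve $q$ or $q_0$. The Frobenius rate gives this only for $d_2\lesssim d_1$.

**Theorem 2.** *Assume the RE condition and (3.2). With probability at least $1-(pq)^{-1}$, Procedure B satisfies*
$$\|\hat\alpha-\alpha\|_1\le\frac{C\sigma}{\|\beta\|_2}\sqrt{\frac{p_0d}n},\qquad\|\hat\beta-\beta\|_1\le C\sigma\sqrt{\frac{s_0d}n},\tag{3.3}$$
*and, if the eigenvalue condition holds, also*
$$\|\hat\alpha-\alpha\|_1\le\frac{C\sigma p_0}{\|\beta\|_2}\Big(\sqrt{\frac Ln}+\frac{q_0L}n\Big).\tag{3.4}$$

The bounds (3.3) are never of larger order than (1.2). The signal condition in (3.2) excludes only cases where (1.2) is uninformative. Indeed, if it fails, then $\|\beta\|_\infty\le\|\beta\|_1=\|\Theta\|_1\le C_0\sigma s_0\sqrt{L/n}$, and the estimate $(e_1,0)$ already satisfies (1.2) up to constants.

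### 3.2. Lower bounds

Let $\mathcal P(\tau)$ be the class of models (1.1) with sparsity bounds $p_0,q_0$ and noise level $\sigma$ that satisfy the eigenvalue condition and $\|\Theta\|_2\ge\tau$.

**Theorem 3.** *Let $3\le p_0\le p^\gamma$ and $3\le q_0\le q^\gamma$ with $\gamma<1/2$, and let $n\ge d$ and $\tau>0$. There is $c=c(\gamma)>0$ such that, for every estimator, each of the following events has probability at least $1/8$ under some model in $\mathcal P(\tau)$ whose $\Sigma$ has unit diagonal:*

*(a)* $\displaystyle\|\hat\alpha-\alpha\|_1\ge c\min\Big\{1,\ \frac{\sigma\sqrt{p_0}}\tau\Big(\sqrt{\frac{d_1}n}+\frac{d_2}n\Big)\Big\}$;

*(b)* $\|\hat\beta-\beta\|_1\ge c\sigma\sqrt{s_0d/n}$;

*(c)* $\|\hat\alpha-\alpha\|_1\ge c$, *provided that $\tau\le c\sigma\sqrt{d/n}$.*

On $\mathcal P(\tau)$ we have $\|\beta\|_2\ge\|\Theta\|_2\ge\tau$, and Procedure A always has $\|\hat\alpha-\alpha\|_1\le2$. Thus (a) and (b) match Theorem 1 up to constants. Part (c) shows that the signal condition in (3.1) has the necessary order.

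**Planted clique hypothesis.** Fix $\epsilon>0$, and plant a clique of size at most $N^{1/2-\epsilon}$ uniformly in $G(N,1/2)$. No randomized polynomial-time algorithm recovers it with probability bounded away from zero along an infinite sequence of $N$.

**Theorem 4.** *Let $p_0=\lceil n^{\gamma_1}\rceil$ and $q_0=\lceil n^{\gamma_2}\rceil$, where $\gamma_1>0$, $\gamma_2>1/2$ and $\gamma_1+\gamma_2<1$. Let $p\ge n$, $q\ge n^2$ and $\tau/\sigma\ge\sqrt{s_0/n}$ be polynomially bounded in $n$. Under the planted clique hypothesis there is $c>0$ such that every randomized polynomial-time estimator satisfies*
$$\sup_{\mathcal P(\tau)}P\Big(\|\hat\alpha-\alpha\|_1\ge\frac{c\,\sigma p_0q_0}{\tau\,n\log n}\Big)\longrightarrow1 .$$

In this regime, when $\tau$ meets (3.2), the bound (3.4) is optimal among polynomial-time estimators up to a factor $\log^2n$. It exceeds the minimax rate by a power of $n$, even though $n\gg s_0L$ and the Lasso is consistent in Frobenius norm. If instead $q_0\le\sqrt n$, then (3.4) is minimax up to logarithms.

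## 4. Structured Deviations and Least Favorable Designs

Let $\Omega$ be the norm whose unit ball is the convex hull of $\mathcal M$. It was introduced by Richard, Obozinski, and Vert (2014). We use three properties.

- **(N1)** $\|A\|_1\le\sqrt{s_0}\,\Omega(A)$ and, under the RE condition, $\langle A,\Sigma A\rangle\le\kappa\,\Omega(A)^2$.
- **(N2)** $\Omega(ab^T)\le(\|a\|_2+\|a\|_1/\sqrt{p_0})(\|b\|_2+\|b\|_1/\sqrt{q_0})$.
- **(N3)** $\Omega(A)\le3\|A\|_2$ if $A$ has rank at most two, at most $2p_0$ nonzero rows and at most $2q_0$ nonzero columns.

Property (N1) holds on $\mathcal M$ and extends by convexity. For (N2), sort each vector by magnitude and cut it into blocks of size $p_0$ or $q_0$. The $\ell_2$ norm of each block after the first is at most the $\ell_1$ norm of the previous block divided by the square root of the block size. For (N3), cut $A$ into four blocks of size at most $p_0\times q_0$. Their at most eight nonzero singular values sum to at most $\sqrt8\|A\|_2$.

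For either half of the sample, let $\hat\Sigma=m^{-1}\sum\mathrm{vec}(X_i)\mathrm{vec}(X_i)^T$ and $\Xi=m^{-1}\sum\varepsilon_iX_i$.

**Lemma 2.** *Assume the RE condition and $n\ge Cd$.*

*(a) With probability at least $1-e^{-d}/10$, for all $A$ and $B$,*
$$|\langle A,(\hat\Sigma-\Sigma)B\rangle|\le C\delta\,\Omega(A)\Omega(B),\qquad|\langle\Xi,A\rangle|\le C\sigma\delta\,\Omega(A).$$

*(b) Fix $F$ with $\langle F,\Sigma F\rangle\le\kappa$. With probability at least $1-e^{-10d}$, we have $\langle F,\hat\Sigma F\rangle\le2\kappa$ and $\max_{A\in\mathcal M}|\langle A,(\hat\Sigma-\Sigma)F\rangle|\le C\delta$.*

The next lemma converts an error in $\hat x$ into errors in the two factors.

**Lemma 3.** *If $\|\tilde\Theta-\Theta\|_2\le r_*\le\|\Theta\|_2/2$, then*
$$\|\hat\alpha-\alpha\|_1\le\frac{4\sqrt{p_0}\,\|\hat x-x\|_2}{\|\beta\|_2},\qquad\|\hat\beta-\beta\|_1\le\sqrt{2s_0}\,(\|\hat x-x\|_2+r_*).$$

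### 4.1. Hiding a change in the row factor

For $1\le s\le k^\gamma$, with $k\ge2$ and $\gamma<1/2$, let $\pi_{s,k}$ be the law of $b=\mathbf 1_T/\sqrt s$, where $T$ is a uniform $s$-subset of $\{2,\dots,k\}$. We regard $b$ as a vector in $R^k$ or $R^{k-1}$ as needed. The first lemma is a standard second moment bound; see Verzelen (2012) and Cai and Guo (2017).

**Lemma 4.** *Let $H\sim N(0,1)$ and $V\sim N(0,I_{k-1})$ be jointly Gaussian with $\mathrm{Cov}(V,H)=\rho b$. There is $c_1=c_1(\gamma)>0$ such that, if*
$$\rho^2\le\psi(s,k):=\min\{1/4,\ c_1s\log(ek)/n\},$$
*then the law of $n$ independent copies of $(H,V)$, averaged over $b\sim\pi_{s,k}$, is within $1/7$ in total variation of the law with $\rho=0$.*

For $x_0\in R^p$ and $0<t<1$, put $\sigma_0=\sigma/\sqrt{1-t^2}$. Let $Q(x_0,t)$ be the law of $n$ observations from
$$Y=x_0^TXe_1+\sigma_0\xi,\tag{4.1}$$
where $\xi$ and the entries of $X$ are independent standard normal variables.

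**Lemma 5.** *Suppose that $t'\ge0$, $t^2+t'^2\le\psi(s,q)$, $y\ne0$ and $\|y-x_0\|_2\le\sigma tt'$. Then some mixture of models (1.1) is within $1/7$ in total variation of $Q(x_0,t)$, and each of its components has the following properties:*

- *$\alpha=y/\|y\|_1$, $\|\beta\|_0\le s+1$ and $\|\Theta\|_2\ge\|y\|_2$;*
- *the noise level is $\sigma$;*
- *$\Sigma$ has unit diagonal and eigenvalues in $[1/2,3/2]$.*

## 5. Discussion

The term $d_2/n$ in Theorem 1 is the price of not knowing $\Sigma$. If $\Sigma$ is known, one can use the weights $w_i=\langle X_i,\Sigma^{-1}(a\tilde v^T)\rangle$ directly. Since $\Theta-\tilde\Theta$ is fixed given the first half, inequality (A.1) below bounds the first term of (2.2) by $Cr_*\sqrt{d_1/n}$ uniformly over $\mathcal N$. The term $d_2/n$ then disappears.

Unlike the structured Lasso, our procedures take sparsity bounds as input. No estimator can attain the rates of Theorem 1 for all sparsity levels at once. To see this, let $p=q=n^2$ and $\tau=\sigma$. For both $(p_0,q_0)=(n^{0.2},n^{0.6})$ and $(p_0,q_0)=(1,n^{0.7})$, rounded to integers, Theorem 1 gives the rate $n^{-0.3}\log n$ for $\alpha$.

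Now take $t=n^{-0.2}$ and $x_0=\sigma e_1+h$, where $h$ has equal positive entries on coordinates $2,\dots,n^{0.2}$ and $\|h\|_2=\sigma n^{-0.35}$. Apply Lemma 5 with $(y,t')=(x_0,0)$ in the first class and $(y,t')=(\sigma e_1,n^{-0.15})$ in the second. The two mixtures are within $2/7$ of each other, while their row factors are of order $n^{-0.25}$ apart. So every estimator has an error of that order, with probability at least $5/14$, on one of the classes.

Some questions remain. The second-order bounds use the eigenvalue condition, which is stronger than the RE assumption of Zhao and Leng. Under our RE condition alone we obtain only (3.3). The lower bounds do not cover $p_0\ge\sqrt p$ or $q_0\ge\sqrt q$, and Theorem 4 leaves a gap of $\log^2n$. The tuning constants were chosen for the proofs, and we have not studied numerical performance.

## Appendix: Proofs

Let $(g_i,g_i')$, $i\le m$, be independent copies of a centered Gaussian pair with standard deviations $\sigma_1,\sigma_2$. Bernstein's inequality (Vershynin (2012), Corollary 5.17) gives, for $0<y\le m$,
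$$P\Big(\Big|\frac1m\sum g_ig_i'-\mathbb E\,g_1g_1'\Big|>C\sigma_1\sigma_2\sqrt{y/m}\Big)\le2e^{-y}.\tag{A.1}$$

**Proof of Lemma 2.** Take a $1/8$-net of the unit sphere on each set of $p_0$ row coordinates. The union has at most $\binom p{p_0}17^{p_0}\le e^{4d_1}$ points. Do the same for the columns.

By convexity it suffices to treat $A=ab^T$ and $B=a'b'^T$ in $\mathcal M$. Each form to be maximized is then multilinear in at most four sparse unit vectors. Replacing one of them by a net point on the same coordinates changes the form by at most $1/8$ of its supremum. The supremum is therefore at most twice the maximum over the nets.

Apply (A.1) with $y=20d$ and take a union bound, over at most $e^{8d}+e^{4d}$ choices in (a) and $e^{4d}$ choices in (b). One more application bounds $\langle F,\hat\Sigma F\rangle$. ∎

**Proof of Lemma 1.** Work on the event of Lemma 2(a) for the first half.

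*Procedure A.* Let $D=\tilde\Theta-\Theta$. It satisfies (N3), and $\|D\|_1\le2\sqrt{s_0}\|D\|_2$. Since $\ell(\tilde\Theta)\le\ell(\Theta)$,
$$(\kappa^{-1}-9C\delta)\|D\|_2^2\le\langle D,\hat\Sigma D\rangle\le2\langle\Xi,D\rangle\le6C\sigma\delta\|D\|_2 .$$
This gives the claim.

*Procedure B, initial value.* The map $\Pi$ consists of three nearest point projections onto sets that contain $\Theta$. Each at most doubles the distance to $\Theta$, so
$$\|\Pi(B)-\Theta\|_2\le8\|B-\Theta\|_2.\tag{A.2}$$
We bound the Lasso error as in Bickel, Ritov, and Tsybakov (2009). By (A.1), $\|\Xi\|_\infty\le\lambda/4$ except with probability $(10pq)^{-1}$. Let $S$ be the support of $\Theta$ and $D=\hat B-\Theta$. Optimality gives
$$\langle D,\hat\Sigma D\rangle\le\tfrac\lambda2(3\|D_S\|_1-\|D_{S^c}\|_1),$$
and hence $\|D\|_1\le4\sqrt{s_0}\|D\|_2$.

Apply Lemma 2(a) and (N2) to the covariates viewed as $pq\times1$ matrices with sparsity levels $(s_0,1)$. Except with probability $(10pq)^{-1}$,
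$$\langle D,\hat\Sigma D\rangle\ge(\kappa^{-1}-C\sqrt{s_0L/n})\|D\|_2^2\ge\|D\|_2^2/(2\kappa).$$
Thus $\|D\|_2\le3\kappa\lambda\sqrt{s_0}$, and (A.2) gives $\|\Theta_0-\Theta\|_2\le r_0$.

*Procedure B, iteration.* Let $\Theta'\in\mathcal R$ have unit singular vectors $u,v$, and suppose that $\Delta=\Theta-\Theta'$ satisfies $\|\Delta\|_2\le r<\|\Theta\|_2$. Then
$$\Delta=av^T+ub^T+R,\tag{A.3}$$
where
$$a=\Delta v,\qquad b=(I-vv^T)\Delta^Tu,\qquad R=(I-uu^T)\Theta(I-vv^T).$$
The vectors $a$ and $b$ have norm at most $r$ and are $2p_0$-sparse and $2q_0$-sparse, respectively. The matrix $R$ satisfies the hypotheses of (N3). Because $\Theta$ has rank one,
$$\|R\|_2=\frac{\|(I-uu^T)\Delta\|_2\,\|\Delta(I-vv^T)\|_2}{\|\Theta\|_2}\le\frac{r^2}{\|\Theta\|_2}.\tag{A.4}$$

Assume that $\|\Theta_t-\Theta\|_2\le r_t$ and $r_t>r_*$, and use (A.3) with $\Theta'=\Theta_t$. It shows that $\Theta-R$ is feasible in Step 2. So $D=B_t-\Theta$ satisfies
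$$\langle D,\hat\Sigma D\rangle\le\langle R,\hat\Sigma R\rangle+2\langle\Xi,D+R\rangle .$$
By (N2) and (N3),
$$\Omega(D)\le3r_t+2(1+\sqrt2)r_t\le8r_t,\qquad\Omega(R)\le3r_t^2/\|\Theta\|_2\le3r_t.$$
In the first bound we used that $u_t$ and $v_t$ each form a single block in the proof of (N2), and so contribute a factor one.

Suppose that $\|D\|_2>r_t/16$. Then (N1) gives $\|D\|_1\le128\sqrt{s_0}\|D\|_2$, so the RE condition applies to $D$. Together with Lemma 2(a) and (N1), this yields
$$\frac{r_t^2}{256\kappa}<\langle D,\Sigma D\rangle\le Cr_t^2\Big(\delta+\frac{r_0^2}{\|\Theta\|_2^2}+\frac{\sigma\delta}{r_*}\Big).$$
The last term in the bracket is $1/C_1$. The other two are small under (3.2) once $C_0$ is large, so we have a contradiction. Hence $\|D\|_2\le r_t/16$, and (A.2) gives $\|\Theta_{t+1}-\Theta\|_2\le r_{t+1}$. Induction completes the proof. ∎

**Proof of Lemma 3.** Choose the sign of $(\alpha,\beta)$ so that $\beta^T\tilde v\ge0$, and put $\beta_\perp=(I-\tilde v\tilde v^T)\beta$. Then
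$$\|\alpha\|_2\|\beta_\perp\|_2=\|(\Theta-\tilde\Theta)(I-\tilde v\tilde v^T)\|_2\le r_*.$$
This gives $\|\beta_\perp\|_2\le\|\beta\|_2/2$ and $\|\beta_\perp\|_2\le\sqrt{p_0}\,r_*$. In particular, $\|x\|_1=\beta^T\tilde v\ge\sqrt3\|\beta\|_2/2$.

The first claim follows from $\|\hat\alpha-\alpha\|_1\le2\|\hat x-x\|_1/\|x\|_1$ and $\|\hat x-x\|_1\le\sqrt{2p_0}\|\hat x-x\|_2$. The second follows from
$$\hat\beta-\beta=(\|\hat x\|_1-\|x\|_1)\tilde v-\beta_\perp,$$
since $\|\tilde v\|_1\le\sqrt{q_0}$ and $\beta_\perp$ is $2q_0$-sparse. ∎

**Proof of Theorem 1.** Condition on a first half for which the conclusion of Lemma 1 holds. For $a\in\mathcal N$, let $F=\Sigma^{-1}(a\tilde v^T)$, so that $\langle F,\Sigma F\rangle\le\kappa$. The weights $w_i=\langle X_i,F\rangle$ satisfy
$$E(a,w)=(\hat\Sigma-\Sigma)F,\qquad\|w\|_2^2=m\langle F,\hat\Sigma F\rangle,\tag{A.5}$$
with $\hat\Sigma$ computed from the second half. By Lemma 2(b), except with probability $e^{6d_1-10d}$, all programs in Step 2 are feasible and $\|w^a\|_2^2\le2\kappa m$.

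By the constraint on $w^a$ and (N3), the first term of (2.2) is at most $3C_1\delta r_*\le C\sigma d/n$ in absolute value. The weights $w^a$ do not depend on the noise in the second half. Given the covariates, the second term is therefore centered normal with variance at most $2\kappa\sigma^2/m$. A union bound shows that, except with further probability $e^{-d_1}/10$,
$$\max_{a\in\mathcal N}|f(a,w^a)-a^Tx|\le C\sigma\big(\sqrt{d_1/n}+d/n\big).$$
The vector $\hat x-x$ is $2p_0$-sparse, and $x$ is a candidate in Step 3. Hence
$$\|\hat x-x\|_2\le2\max_{a\in\mathcal N}|a^T(\hat x-x)|\le4\max_{a\in\mathcal N}|f(a,w^a)-a^Tx|\le C\sigma\big(\sqrt{d_1/n}+d_2/n\big),$$
where we used $d_1\le n$. The right side is also at most $C\sigma\delta$. Lemma 3 gives both bounds. ∎

**Proof of Theorem 2.** Condition on the first half as before, so that $\|\tilde\Theta\tilde v-x\|_2\le r_*$. Step 4 always gives $\|\hat x-x\|_2\le3r_*$, and it accepts $z'$ whenever $\|z'-x\|_2\le r_*$. Thus
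$$\|\hat x-x\|_2\le3\min\{r_*,\|z'-x\|_2\}.\tag{A.6}$$
Lemma 3 now gives (3.3). If $p_0\ge q_0$, then $d\le2p_0L$, and (3.4) follows from (3.3).

Assume the eigenvalue condition and $p_0<q_0$. The constraints (2.3), over all $j$, involve at most $3p^2q$ inner products of $E$ with fixed matrices of unit norm. Apply (A.1), with $y$ a constant multiple of $L$, to the weights in (A.5) with $a=e_j$. Except with probability $(4pq)^{-1}$, all programs are feasible and $\|w^j\|_2^2\le2\kappa m$. Except with further probability $(4pq)^{-1}$, all $p$ noise terms in (2.2) are then at most $C\sigma\sqrt{L/n}$.

For the bias, use (A.3) and (A.4) with $\Theta'=\tilde\Theta$. The three constraints in (2.3) control the three terms of (A.3):
$$|\langle E,\Theta-\tilde\Theta\rangle|\le\mu(\|a\|_1+\|b\|_1+\|R\|_1)\le\mu r_*\Big(\sqrt{2p_0}+\sqrt{2q_0}+\frac{2\sqrt{s_0}\,r_*}{\|\Theta\|_2}\Big).$$
By (3.2), the last term in the bracket is at most $C\sqrt{d/L}$. Since $d\le2q_0L$, we obtain
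$$\|z-x\|_\infty\le C\sigma\big(\sqrt{L/n}+q_0L/n\big).$$
Let $J$ be the union of the supports of $z'$ and $x$. As $z'$ is a best $p_0$-sparse approximation of $z_J$,
$$\|z'-x\|_2\le2\|z_J-x\|_2\le2\sqrt{2p_0}\,\|z-x\|_\infty.$$
Now (A.6) and Lemma 3 give (3.4). ∎

**Proof of Lemma 4.** Write the covariance of $(H,V)$ as $I+D_b$, where $D_b=\rho(e_1b^T+be_1^T)$. For one observation, the likelihood ratios for $b$ and $b'$ have inner product
$$\det(I-D_bD_{b'})^{-1/2}=(1-\rho^2b^Tb')^{-1}$$
under the null law. For independent $b,b'\sim\pi_{s,k}$, the variable $J=s\,b^Tb'$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding (1963), Theorem 4). The chi-square divergence of the mixture therefore satisfies
$$1+\chi^2\le\mathbb E\,e^{2n\rho^2J/s}\le\exp\Big\{\frac{s^2}{k-1}\big(e^{2n\rho^2/s}-1\big)\Big\}.$$
Since $s\le k^\gamma$ with $\gamma<1/2$, we can choose $c_1$ so that $2c_1\log(ek)\le\log\{1+(k-1)/(16s^2)\}$. Then $\chi^2\le e^{1/16}-1$, and the total variation distance is at most $\sqrt{\chi^2}/2<1/7$. ∎

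**Proof of Lemma 5.** Write $y-x_0=(\sigma_0t\tan\phi)\,a$, with $\|a\|_2=1$ and $\phi\in[0,\pi/2)$. Then $\tan\phi\le t'$. Put $u=y/\|y\|_2$ and
$$Z=a^TXe_1,\qquad V=(u^TXe_j)_{j=2}^q,\qquad H=(t\xi\cos\phi-Z\sin\phi)/\rho,$$
where $\rho^2=t^2\cos^2\phi+\sin^2\phi\le t^2+t'^2$.

The variable $H$ and the entries of $V$ are orthonormal linear functionals of $(X,\xi)$. Change the law of $(X,\xi)$ only by setting $\mathrm{Cov}(V,H)=\rho b$, and keep the definition (4.1) of $Y$. By Lemma 4, the mixture over $b\sim\pi_{s,q}$ is within $1/7$ of $Q(x_0,t)$.

Fix $b$. With $A=\mathrm{vec}(ae_1^T)$ and $B=\mathrm{vec}(ub^T)$, the new design covariance is
$$\Sigma=I-(AB^T+BA^T)\sin\phi .$$
The unit vectors $A$ and $B$ have disjoint supports. So $\Sigma$ has unit diagonal, and its eigenvalues are $1$ and $1\pm\sin\phi$, with $\sin\phi\le1/2$.

The variable $W=(b^TV+Z\sin\phi)/\cos\phi$ is standard normal and has covariance $t$ with $\xi$. Both $W$ and $\xi$ are uncorrelated with $Z$ and with the components of $\mathrm{vec}(X)$ orthogonal to $A$ and $B$. Hence $\xi=tW+\sqrt{1-t^2}\,\xi'$, where $\xi'$ is standard normal and independent of $X$. Substituting in (4.1),
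$$Y=y^TXe_1+\frac{\sigma_0t}{\cos\phi}u^TXb+\sigma\xi'=u^TX\Big(\|y\|_2e_1+\frac{\sigma_0t}{\cos\phi}b\Big)+\sigma\xi'.$$
This is model (1.1) with the stated properties. ∎

**Proof of Theorem 3.** In this proof $c$ denotes small positive constants depending on $\gamma$. All factors below are nonnegative, so changing a sign cannot reduce the distance between two of them. We use two reductions to testing.

*(i) Two mixtures.* Suppose two mixtures are within $1/7$ of the same law, and the target is constant on each. Then every estimator errs by at least half the distance between the two values, with probability at least $5/14$, under some component.

*(ii) Packing.* For $1\le s\le(k-1)/4$ there are $M$ subsets of $\{2,\dots,k\}$ of size $s$, with pairwise symmetric differences at least $s/2$ and $\log M\ge0.233\,s\log\{(k-1)/s\}$ (Massart (2007), Lemma 4.10). If the corresponding models have pairwise Kullback–Leibler divergences at most $(\log M)/5$, every test errs with probability at least $1/8$ under one of them. This follows from Fano's inequality for $M\ge3$ and from Pinsker's inequality for $M=2$. When $\Sigma=I$, the divergence is $n\|\Theta-\Theta'\|_2^2/(2\sigma^2)$. Our assumptions allow both $(s,k)=(p_0-1,p)$ and $(s,k)=(q_0-1,q)$.

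*Part (a), first term.* Use (ii) with $\Sigma=I$, $s=p_0-1$ and $\Theta=(\tau e_1+\eta\mathbf 1_S)e_1^T$, where $\eta=c\sigma\sqrt{d_1/(np_0)}$. The row factors are separated by at least $s\eta/\{2(\tau+s\eta)\}\ge\frac14\min\{1,s\eta/\tau\}$.

*Part (a), second term.* Use Lemma 5 with $s=q_0-1$, $t^2=t'^2=cd_2/n$ and $x_0=\tau e_1$. Apply it once with $y=x_0$ and once with $y=x_0+h$, where
$$h=\sigma t^2(p_0-1)^{-1/2}(e_2+\dots+e_{p_0}).$$
Both mixtures are supported on $\mathcal P(\tau)$. Their row factors are at distance
$$\frac{2\|h\|_1}{\tau+\|h\|_1}\ge\min\Big\{1,\frac{c\sigma\sqrt{p_0}\,d_2}{n\tau}\Big\},$$
and (i) applies. The larger of the two bounds proves (a).

*Part (b).* Let $\Sigma=I$. First fix $\alpha=(e_1+\dots+e_{p_0})/p_0$. Use (ii) with $s=q_0-1$, $\beta=\sqrt{p_0}(\tau e_1+\eta\mathbf 1_S)$ and $\eta=c\sigma\sqrt{d_2/(nq_0)}$. The separation is at least $\sqrt{p_0}\,\eta s/2\ge c\sigma\sqrt{s_0d_2/n}$.

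Next let $v=(e_1+\dots+e_{q_0})/\sqrt{q_0}$, $\eta=c\sigma\sqrt{d_1/n}$ and $\Theta=(\tau e_1+\eta b)v^T$ with $b\sim\pi_{s,p}$. Consider the two values $s=p_0-1$ and $s=\lfloor(p_0-1)/2\rfloor$. Apply Lemma 4 with
$$H=\frac{Y-\tau e_1^TXv}{\sqrt{\sigma^2+\eta^2}},\qquad V=(e_j^TXv)_{j=2}^p,\qquad\rho^2\le\eta^2/\sigma^2.$$
Both mixtures are within $1/7$ of the law under which $H$ is independent of $X$. The normalization $\|\alpha\|_1=1$ gives $\beta=(\tau+\eta\sqrt s)v$. So the two values of $\beta$ are at least $c\eta\sqrt{s_0}$ apart, and (i) gives the bound $c\sigma\sqrt{s_0d_1/n}$. The larger of the two bounds proves (b).

*Part (c).* If $d_1\ge d_2$, this follows from (a). Otherwise take $\Sigma=I$ and $\Theta=\tau e_jb^T$ with $b\sim\pi_{q_0,q}$, for $j=1,2$. Apply Lemma 4 with $H=Y/\sqrt{\sigma^2+\tau^2}$, and with $V$ equal to row $j$ of $X$ without its first entry. Both mixtures are within $1/7$ of the law under which $Y$ is independent of $X$. Their row factors are $e_1$ and $e_2$, and (i) finishes the proof. ∎

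**Proof of Theorem 4.** Suppose the conclusion fails for some estimator. Then, along a subsequence, its error is below the stated threshold with probability bounded away from zero, uniformly over $\mathcal P(\tau)$. We use it to recover a planted clique.

*Step 1: the graph.* Let $\zeta=(1-\gamma_1-\gamma_2)/2$. Take a graph on $N=\lceil q_0^{2+\zeta}\rceil$ vertices with a planted clique $\mathcal K$ of size $q_0$. Let $\mathcal I$ consist of the first $h=\lceil p_0N/(2q_0)\rceil$ vertices. Then $N=o(n^2)$, $h=o(n)$ and $h=o(N)$.

Put $S=\mathcal K\cap\mathcal I$ and $s=|S|$. By Chebyshev's inequality, $p_0/3\le s\le p_0-1$ with probability tending to one. Condition on such a $\mathcal K$. Let $j_0$ be the first vertex of $\mathcal K\setminus\mathcal I$, let $\mathcal J$ be the complement of $\mathcal I\cup\{j_0\}$, and put $T=\mathcal K\cap\mathcal J$. Then $t=|T|=q_0-s-1\ge q_0/2$ for large $n$.

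The algorithm tries every value of $(j_0,s)$, and it returns a candidate only after checking that it is a clique of size $q_0$. With probability tending to one, $\mathcal K$ is the only such clique. So it suffices to analyze the correct trial.

*Step 2: Gaussian matrices.* This step follows Ma and Wu (2015) and Brennan, Bresler, and Huleihel (2018). Let $\varphi$ be the standard normal density and $\nu_0=1/(5\sqrt{\log N})$. Define the densities $f_1=\varphi(\cdot-\nu_0)$ and $f_0\propto(2\varphi-f_1)_+$. The second can be sampled by rejection from $\varphi$, with acceptance probability at least $1/2$. For large $N$,
$$\int\Big|\frac{f_0+f_1}2-\varphi\Big|\le\int(f_1-2\varphi)_+\le\int_{\nu_0^{-1}\log2}^\infty f_1\le N^{-4}.$$

Between $\{j_0\}\cup\mathcal I$ and $\mathcal J$, replace each edge by a draw from $f_1$ and each non-edge by a draw from $f_0$. Up to total variation $o(1)$, the result is $\nu_0\mathbf 1_{\{j_0\}\cup S}\mathbf 1_T^T$ plus independent standard normal noise.

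Combine this matrix with two independent noise matrices, using a $3\times3$ orthogonal matrix whose first column is $(1,1,1)^T/\sqrt3$. We get three independent matrices $M_1,M_2,M_3$, each with standard normal noise and mean $\nu\mathbf 1_{\{j_0\}\cup S}\mathbf 1_T^T$, where $\nu=\nu_0/\sqrt3$. Delete row $j_0$ from $M_2$ and $M_3$.

*Step 3: the covariates.* Put $\eta=\nu/(2\sqrt n)$ and $\theta=\sigma\eta^2t/(2\tau)$. The assumption on $\tau$ gives $\theta s\le\sqrt{s_0/n}\to0$.

Draw $g,\xi\in R^n$ and $Z\in R^{n\times h}$ with independent standard normal entries. Set
$$F_1=\frac{[\xi,\,-Z]}{2\sqrt n},\qquad F_2=\frac{\theta\xi}{2\sqrt n}.$$
Since $h=o(n)$, both have operator norm at most one with probability tending to one. On that event, take new standard normal matrices $G_1,G_2$ and form
$$U=F_1M_1+(I-F_1F_1^T)^{1/2}G_1,\qquad V=F_2\,\mathrm{vec}(M_2)^T+(I-F_2F_2^T)^{1/2}G_2,$$
with row $j_0$ of $M_1$ placed first. Let $U_i$ and $Z_i$ be the $i$th rows of $U$ and $Z$, written as columns. Let $V_i$ be the $i$th row of $V$, reshaped as an $\mathcal I\times\mathcal J$ matrix. Given $(\xi,Z)$,
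$$U_i=\eta(\xi_i-\mathbf 1_S^TZ_i)\mathbf 1_T+\text{noise},\qquad V_i=\theta\eta\,\xi_i\mathbf 1_S\mathbf 1_T^T+\text{noise},\tag{A.7}$$
where all noise entries are independent standard normal variables. At a cost of $o(1)$ in total variation, we may assume that (A.7) holds without restriction on $(\xi,Z)$. Let
$$X_i=\begin{pmatrix}g_i&U_i^T\\ Z_i&V_i\end{pmatrix},$$
padded to size $p\times q$ with independent standard normal entries.

The $X_i$ are i.i.d. centered Gaussian. Each is a standard normal array plus a linear function of $(\xi_i,Z_i)$ whose operator norm is $O(\eta\sqrt{st})=o(1)$. Thus $\Sigma\to I$ in operator norm, and the eigenvalue condition holds for large $n$.

*Step 4: the response.* By (A.7), the law of $\xi_i$ given $X_i$ is normal with variance $1/D$, where $D=1+\eta^2t+\theta^2\eta^2st\to1$. Its mean is
$$D^{-1}\big(\eta\mathbf 1_T^TU_i+\eta^2t\,\mathbf 1_S^TZ_i+\theta\eta\,\mathbf 1_S^TV_i\mathbf 1_T\big).$$
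Set $Y_i=2\tau D^{-1/2}g_i+\sigma D^{1/2}\xi_i$. Then $Y_i$ given $X_i$ is normal with variance $\sigma^2$. Since $\sigma\eta^2t=2\tau\theta$, its mean is $\langle X_i,\Theta\rangle$, where
$$\Theta=D^{-1/2}\begin{pmatrix}1\\ \theta\mathbf 1_S\end{pmatrix}\begin{pmatrix}2\tau\\ \sigma\eta\mathbf 1_T\end{pmatrix}^T,$$
padded with zeros. This matrix has rank one, $s+1\le p_0$ nonzero rows and $t+1\le q_0$ nonzero columns. Its norm is at least $\tau$ for large $n$. The data therefore follow a model in $\mathcal P(\tau)$. On $\mathcal I$, the vector $\alpha$ equals $\theta/(1+\theta s)\ge\theta/2$ on $S$ and zero elsewhere.

*Step 5: recovering the clique.* For a small enough $c$,
$$\frac{\theta s}4=\frac{\sigma\nu^2st}{32\,n\tau}\ge\frac{c\,\sigma p_0q_0}{\tau\,n\log n}.$$
So, with probability bounded away from zero, $\|\hat\alpha-\alpha\|_1<\theta s/4$ up to sign.

Let $\hat S$ hold the $s$ coordinates in $\mathcal I$ where $|\hat\alpha_j|$ is largest. Pair each element of $S\setminus\hat S$ with a distinct element of $\hat S\setminus S$. Each pair contributes at least $\theta/2$ to the error, so $|\hat S\cap S|\ge s/2$.

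The set $\hat S$ is independent of $M_3$. The column sums of $M_3$ over $\hat S$ have variance $s$, mean at least $\nu s/2$ on $T$, and mean zero elsewhere. Thresholding them at $\nu s/4$ recovers $T$, except with probability at most $Ne^{-\nu^2s/32}\to0$. Finally, $\mathcal K$ consists of $T$ and its common neighbors, except with probability at most $N2^{-t}\to0$.

The algorithm runs in time polynomial in $N$, and $q_0\le N^{1/(2+\zeta)}$. This contradicts the planted clique hypothesis. ∎
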